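# A Short Proof of Linear Convergence for Doubly-regularized Spectral Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

PSG-SRM is a proximal stochastic gradient method for spectral risk minimization with a distribution shift penalty and a non-differentiable regularizer. Its convergence theorem asserts a linear rate and an $\mathcal O(n\ln(n/\varepsilon))$ iteration count. This note derives both conclusions from two elementary lemmas, for the unmodified iteration, every spectrum, every positive shift cost and every convex regularizer. The printed theorem cannot be kept verbatim. Its hypotheses contradict each other, and once they are made consistent, its learning rate and its one-step inequality fail. The theorem proved here is therefore a corrected one, and counterexamples show that the corrections are needed.

## 1 INTRODUCTION

Doubly-regularized spectral risk minimization is the problem

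$$\min_{w\in\mathbb R^d}F(w):=\max_{q\in\mathcal P(\sigma)}\{q^\top\ell(w)-\Omega(q)\}+g(w),\qquad \Omega(q):=\nu D(q\|1_n/n).\tag{1}$$

Here $\ell=(\ell_1,\dots,\ell_n)$ lists the losses, and $\mathcal P(\sigma)$ is the convex hull of the permutations of a probability vector $\sigma_1\le\dots\le\sigma_n$. The term $\Omega$ is the **distribution shift regularization (DSR)** and $g$ is the **non-differentiable regularization (NDR)**.

The source paper [PSG] solves (1) by adding a proximal step to PROSPECT (Mehta et al., 2024a). Its Theorem 1 concerns

$$V:=\|w-w^*\|^2+4c_1\eta^2S,\qquad c_1>n,\tag{2}$$

where $w^*$ solves (1), $\eta$ is the learning rate and $S$ is the error of the gradient table. It claims $\mathbb E_tV^{(t+1)}\le(1-\tau)V^{(t)}$, with $\tau=1/(3n)$ for a learning rate of order $n^{-1/2}$. From this it deduces linear convergence and the iteration count above.

**As printed, that theorem is vacuous.** It requires each $\ell_i$ to be both Lipschitz and $\mu$-strongly convex on $\mathbb R^d$, but strong convexity gives $\|\nabla\ell_i(w)-\nabla\ell_i(0)\|\ge\mu\|w\|$. If the Lipschitz condition is restricted to the region that the algorithm can visit, the theorem is false (Section 4). Three steps of its proof fail:

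- [PSG, (16)] treats the stale weights as exact.
- [PSG, (71)] has $1-\mu/2$ where the computation gives $1-\eta\mu$.
- [PSG, (79)] equates a sum of squared norms with the squared norm of a sum.

This note makes three contributions.

**1.** Theorem 1 proves that the iterates and the same function $V$ converge linearly in expectation, for every $c_1>n$, with the claimed dependence on $n$ and $\varepsilon$. The ranges of $\eta$ and $\tau$ are corrected, and the one-step contraction holds for $V$ plus a nonnegative term.

**2.** The proof uses one descent inequality, applied at $w^*$ and at past iterates. It needs no Danskin theorem, no smoothness of the spectral risk, no auxiliary full proximal step and no case distinction on $\nu$.

**3.** Corollary 1 removes the Lipschitz condition altogether. This covers $g=\lambda\|\cdot\|_1$ on all of $\mathbb R^d$, the motivating example of [PSG].

Table 1: Iteration counts without logarithmic factors. The constants are defined in Section 3. The PROSPECT rows concern Lipschitz losses plus a ridge term, as tabulated by Mehta et al. (2024b).

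| Analysis | Shift cost | NDR | Iterations |
|---|---|---|---|
| PROSPECT | large, $K=\mathcal O(\mu)$ | none | $n+n\sigma_nL_\ell/\mu$ |
| PROSPECT | any $\nu>0$ | none | includes $n^2(KL_\ell/\mu^2)^2$ and $n(K/\mu)^3$ |
| Theorem 1 | any $\nu>0$ | convex | $n+n\sigma_nL_\ell/\mu+nK/\mu$ |

## 2 PRELIMINARIES AND RELATED WORKS

Norms are Euclidean. Unmarked variables belong to iteration $t$, a superscript $+$ marks iteration $t+1$, and $\mathbb E_t$ conditions on the past. Let $q^{opt}(l)$ maximize $q^\top l-\Omega(q)$ over $\mathcal P(\sigma)$, and put $q^*:=q^{opt}(\ell(w^*))$.

### 2.1 BIAS REDUCTION

PROSPECT stores losses $l_j=\ell_j(\zeta_j)$ at old iterates $\zeta_j$ and uses the weights $q=q^{opt}(l)$. These differ from $q^{opt}(\ell(w))$, so the gradient estimate is biased.

The analysis of Mehta et al. (2024a) is the closest valid proof known to me. It has no NDR, tracks four auxiliary quantities, and treats large and small $\nu$ separately. Measuring staleness by $\sum_j\|w-\zeta_j\|^2$ comes from that work, as does splitting $Q$ into a gradient part and a weight part in (15).

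### 2.2 VARIANCE REDUCTION

A second table stores weighted gradients $y_i$, written $\rho_i\nabla\ell_i(z_i)$ in [PSG]. For $i$ uniform on $[n]$, define

$$v:=n\big(q_i\nabla\ell_i(w)-y_i\big)+\sum_ky_k,\qquad e:=v-\sum_kq_k\nabla\ell_k(w).\tag{3}$$

The entry $y_i$ is then overwritten by $q_i\nabla\ell_i(w)$. Put

$$Q:=n\sum_k\|q_k\nabla\ell_k(w)-q_k^*\nabla\ell_k(w^*)\|^2,\qquad S:=n\sum_k\|y_k-q_k^*\nabla\ell_k(w^*)\|^2 .$$

The noise $e$ is the centered version of $n(q_i\nabla\ell_i(w)-y_i)$, whose second moment is at most $2Q+2S$. Each entry is overwritten with probability $1/n$. Hence

$$\mathbb E_te=0,\qquad \mathbb E_t\|e\|^2\le2(Q+S),\qquad \mathbb E_tS^+=(1-\tfrac1n)S+\tfrac1nQ.\tag{4}$$

This is the usual SAGA computation (Defazio et al., 2014), which [PSG] also uses.

### 2.3 OTHER APPROACHES

C-SAGA (Zhang & Xiao, 2019), DRAGO (Mehta et al., 2024b) and SOREL (Ge & Jiang, 2025) treat related objectives with different algorithms. Short analyses of delayed gradients bound staleness by sums of squared steps (Feyzmahdavian & Johansson, 2023; Zhu et al., 2026).

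Here staleness is bounded by using past iterates as comparison points. That device is borrowed from last-iterate analyses of SGD (Shamir & Zhang, 2013). The two-sided bound in Lemma 1 follows the inexact-oracle viewpoint of Devolder et al. (2014).

## 3 METHODOLOGY

As in [PSG], $g$ is proper, lower semicontinuous and convex. The penalty $\Omega$ is continuous and $\beta$-strongly convex on $\mathcal P(\sigma)$, where $\beta:=n\alpha_n\nu>0$ and $\alpha_n$ is the strong convexity constant of the generator of $D$. The losses satisfy two conditions.

**(A1)** Each $\ell_i$ is $\mu$-strongly convex and $L_\ell$-smooth on $\mathbb R^d$.

**(A2)** $\|\nabla\ell_i\|\le G$ on the convex hull of $\operatorname{dom}g\cup\{w^{(0)}\}$.

Then $F$ is $\mu$-strongly convex and has a unique minimizer $w^*$. Write

$$K:=\frac{G^2}{\alpha_n\nu}=\frac{nG^2}{\beta},\qquad \bar L:=\max\{\sigma_nL_\ell,K\},\qquad\delta(x):=F(x)-F(w^*).$$

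Since $n\sigma_n\ge1$, we have $L_\ell\le n\bar L$.

---

**Algorithm 1:** PSG-SRM

Start from $\zeta_k=w^{(0)}$ and $y_k=q_k^{(0)}\nabla\ell_k(w^{(0)})$ for all $k$, where $q^{(0)}=q^{opt}(\ell(w^{(0)}))$. Repeat:

1. Set $q=q^{opt}(l)$, where $l_k=\ell_k(\zeta_k)$. Draw $i_t,j_t$ independently and uniformly from $[n]$.
2. Form $v$ by (3) with $i=i_t$, and set $w^+=\operatorname{prox}_{\eta g}(w-\eta v)$.
3. Set $y_{i_t}^+=q_{i_t}\nabla\ell_{i_t}(w)$ and $\zeta_{j_t}^+=w$. Keep the other entries.

---

For the analysis only, give each $\zeta_j$ an *anchor* $\xi_j\in\operatorname{dom}g$. Initially $\xi_j=w^*$. When step 3 sets $\zeta_j^+=w$, set $\xi_j^+=w^+$, and keep the other anchors. The anchors keep $F(w^{(0)})$, which may be infinite, out of the bound. Define

$$H(x):=\frac1n\sum_j\big(\|x-\xi_j\|^2+\|\xi_j-\zeta_j\|^2\big),\qquad A:=\frac1n\sum_j\delta(\xi_j).\tag{5}$$

In particular, $H(w^+)$ uses the tables of iteration $t$.

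### 3.1 A LOWER MODEL OF $F$

The direction $v$ is biased for the objective, but it is unbiased for the linear part of the model

$$m(x):=\sum_iq_i\big(\ell_i(w)+\langle\nabla\ell_i(w),x-w\rangle\big)-\Omega(q)+g(x).$$

**Lemma 1** (Model Error). *For every $x\in\operatorname{dom}g$,*

$$0\le F(x)-m(x)\le\tfrac{L_\ell}2\|x-w\|^2+KH(x).\tag{6}$$

*Moreover, $M:=F(w^*)-m(w^*)$ satisfies*

$$M\ge\tfrac\mu2\|w-w^*\|^2,\qquad Q\le4n\bar LM.\tag{7}$$

See Appendix A.1.

### 3.2 DESCENT PROPERTY

Each step has a gain $\Gamma\ge0$ and an error $\mathcal E\ge0$:

$$\Gamma:=\mathbb E_t\big[\eta\delta(w^+)+\tfrac14\|w^+-w\|^2\big],\qquad\mathcal E:=2\eta K\,\mathbb E_tH(w^+)+3\eta^2(Q+S).$$

**Lemma 2** (Descent Property). *If $\eta L_\ell\le1/12$, then every $x\in\operatorname{dom}g$ determined by the past satisfies*

$$\mathbb E_t\|w^+-x\|^2+\Gamma\le\|w-x\|^2+2\eta\big(m(x)-F(w^*)\big)+\mathcal E.\tag{8}$$

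See Appendix A.2. At $x=w^*$, this inequality controls the distance to the solution. At $x=\xi_j$, it controls the staleness $H$. The gain $\Gamma$ pays for the new anchor.

### 3.3 CONVERGENCE ANALYSIS AND COMPUTATIONAL COST

**Theorem 1** (Convergence Theorem). *Assume (A1) and (A2), and let*

$$c_1>n,\qquad0<\eta\le\frac{n}{32c_1^2\bar L},\qquad0<\tau\le\min\Big\{\frac{\eta\mu}2,\ \frac1n-\frac1{c_1}\Big\}.\tag{9}$$

*Let $V$ be given by (2), and put $U:=\theta H(w)+\eta nA\ge0$ with $\theta:=n/(4c_1)$. Then*

$$\mathbb E_t[V^{(t+1)}+U^{(t+1)}]\le(1-\tau)(V^{(t)}+U^{(t)}),\tag{10}$$

$$\mathbb E\|w^{(t)}-w^*\|^2\le\mathbb EV^{(t)}\le(1-\tau)^t\,C_0\,\|w^{(0)}-w^*\|^2,\tag{11}$$

*where $C_0:=\frac32+8c_1\eta^2\big(n\|q^{(0)}\|^2L_\ell^2+K^2\big)\le\frac32+\frac n{64}$.*

*In particular, with $c_1=2n$ and $\eta=1/(128n\bar L)$, we have $\mathbb E\|w^{(t)}-w^*\|^2\le\varepsilon$ whenever*

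$$t\ge\max\Big\{2,\frac{256\bar L}\mu\Big\}\;n\,\ln\frac{(\frac32+\frac n{64})\|w^{(0)}-w^*\|^2}\varepsilon.\tag{12}$$

See Appendix A.3. The constant $C_0$ is the prefactor of [PSG, (23)] with $\frac32$ in place of $1$.

Hold $\mu,L_\ell,G$ and $\alpha_n\nu$ fixed, as [PSG, (86)] does. Since $\bar L\le\max\{L_\ell,K\}$, the count (12) is then the claimed $\mathcal O\big(n\ln((C_3+C_1\mu n)C_2/\varepsilon)\big)$, uniformly over spectra. The printed value $\tau=1/(3n)$ is recovered when $\bar L\le3\mu/256$.

Together, (A1) and (A2) force $\operatorname{dom}g$ to be bounded. This restriction can be lifted.

**Corollary 1.** *Under (A1) alone, Theorem 1 holds with*

$$G:=\max_i\|\nabla\ell_i(w^*)\|,\qquad K:=\frac{G^2}{\alpha_n\nu}+\frac{5n\sigma_nL_\ell^2}\mu .$$

See Appendix A.4. For CVaR, extremile and exponential spectra with fixed parameters, $n\sigma_n$ is bounded, so the count remains $\mathcal O(n\ln(n/\varepsilon))$.

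## 4 COUNTEREXAMPLES

This section is not used in the proof of Theorem 1.

**Proposition 1.** *There are instances satisfying (A1) and (A2), started at $w^{(0)}=0$, with the following properties.*

*(a) The constants $\mu,L_\ell,G,\alpha_n\nu$ and $w^*$ do not depend on $n$, and $\eta$ is chosen by [PSG, (25)]. Yet $\mathbb E\|w^{(t)}-w^*\|^2\ge1-o(1)$ at $t=\lceil n^{9/8}\rceil$ as $n\to\infty$.*

*(b) With $\mu=n^{-1/2}$ and the other constants fixed, the same lower bound holds for every learning rate.*

*(c) On one instance with $n=2$, no $\eta,c_1,\tau>0$ make $\mathbb E_tV^{(t+1)}\le(1-\tau)V^{(t)}$ hold almost surely for all $t$.*

See Appendix A.5. At the time $t$ in (a), the printed bound is $\mathcal O(n)\exp(-n^{1/8}/3)$, which tends to zero. So the learning rate must change. By (b), no learning rate gives $\tau=1/(3n)$ with a polynomial prefactor regardless of conditioning. By (c), a one-step contraction needs more than $V$.

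## 5 CONCLUSION AND DISCUSSION

A step of PSG-SRM is an unbiased proximal step on a lower model of the objective. The descent inequality for that step controls both the distance to the solution and the staleness of the loss table. This gives linear convergence and the claimed order of complexity under a corrected learning rate. The numerical constants are not optimized, and I do not know whether the term $nK/\mu$ can be reduced for this algorithm.

## REFERENCES

- [PSG] *A Proximal Stochastic Gradient Method for Doubly-regularized Spectral Risk Minimization.* Manuscript.
- A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.
- H. R. Feyzmahdavian, M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2023.
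- Y. Ge, R. Jiang. SOREL: A stochastic algorithm for spectral risks minimization. ICLR, 2025.
- R. Mehta, V. Roulet, K. Pillutla, Z. Harchaoui. Distributionally robust optimization with bias and variance reduction. ICLR, 2024a.
- R. Mehta, J. Diakonikolas, Z. Harchaoui. Drago: Primal-dual coupled variance reduction for faster distributionally robust optimization. arXiv:2403.10763, 2024b.
- Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.
- J. Zhang, L. Xiao. A composite randomized incremental gradient method. ICML, 2019.
- F. Zhu, R. W. Heath Jr., A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

## A THEORETICAL DETAILS

Two textbook facts are used.

**(F1)** If $\hat x$ minimizes a $c$-strongly convex function $h$ over a convex set, then $h(x)\ge h(\hat x)+\frac c2\|x-\hat x\|^2$ on that set.

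**(F2)** If $h$ is convex and $L$-smooth on $\mathbb R^d$, then (Nesterov, 2004, Theorem 2.1.5)

$$\tfrac1{2L}\|\nabla h(x)-\nabla h(w)\|^2\le h(x)-h(w)-\langle\nabla h(w),x-w\rangle\le\tfrac L2\|x-w\|^2.$$

### A.1 PROOF OF LEMMA 1

*Proof.* Let $p:=q^{opt}(\ell(x))$ and $b_i(x):=\ell_i(x)-\ell_i(w)-\langle\nabla\ell_i(w),x-w\rangle$. Then

$$F(x)-m(x)=\sum_iq_ib_i(x)+B(x),\qquad B(x):=(p-q)^\top\ell(x)-\Omega(p)+\Omega(q).$$

Applying (F1) to the optimality of $p$, and then to that of $q$, gives

$$\tfrac\beta2\|p-q\|^2\le B(x)\le(p-q)^\top(\ell(x)-l)-\tfrac\beta2\|p-q\|^2.\tag{13}$$

By Young's inequality and (A2),

$$B(x)\le\frac{\|\ell(x)-l\|^2}{2\beta}\le\frac K{2n}\sum_j\|x-\zeta_j\|^2\le KH(x).\tag{14}$$

Together with $\frac\mu2\|x-w\|^2\le b_i(x)\le\frac{L_\ell}2\|x-w\|^2$, this proves (6) and the first part of (7).

For the second part, add and subtract $q_i\nabla\ell_i(w^*)$ in each term of $Q$:

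$$Q\le2n\sum_iq_i^2\|\nabla\ell_i(w)-\nabla\ell_i(w^*)\|^2+2K\beta\|q-q^*\|^2.\tag{15}$$

By $q_i\le\sigma_n$, (F2) and (13), the right side is at most $4n\sigma_nL_\ell\sum_iq_ib_i(w^*)+4KB(w^*)\le4n\bar LM$. $\square$

### A.2 PROOF OF LEMMA 2

*Proof.* The point $w^+$ minimizes the $2$-strongly convex function $2\eta m(\cdot)+2\eta\langle e,\cdot\rangle+\|\cdot-w\|^2$. By (F1),

$$\|w^+-x\|^2+\|w^+-w\|^2+2\eta m(w^+)\le\|w-x\|^2+2\eta m(x)+2\eta\langle e,x-w^+\rangle .$$

By (4) and Young's inequality,

$$\mathbb E_t\,2\eta\langle e,x-w^+\rangle=\mathbb E_t\,2\eta\langle e,w-w^+\rangle\le\tfrac23\mathbb E_t\|w^+-w\|^2+3\eta^2(Q+S).$$

By (6), keeping only half of the nonnegative term $2\eta\delta(w^+)$,

$$2\eta m(w^+)\ge2\eta F(w^*)+\eta\delta(w^+)-\eta L_\ell\|w^+-w\|^2-2\eta KH(w^+).\tag{16}$$

Since $1-\frac23-\eta L_\ell\ge\frac14$, these three inequalities give (8). $\square$

### A.3 PROOF OF THEOREM 1

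*Proof.* By (9), $\eta L_\ell\le1/32$, so Lemma 2 applies. First take $x=w^*$. Then take $x=\xi_j$ and average over $j$, using $m\le F$ and $\Gamma\ge0$. This gives

$$\mathbb E_t\|w^+-w^*\|^2+\Gamma\le\|w-w^*\|^2-2\eta M+\mathcal E,\tag{17}$$

$$\mathbb E_tH(w^+)\le H(w)+2\eta A+\mathcal E.\tag{18}$$

Each pair $(\zeta_j,\xi_j)$ is replaced by $(w,w^+)$ with probability $1/n$, independently of $w^+$. The new pair contributes $\frac\theta n\|w^+-w\|^2+\eta\delta(w^+)$ to $U^+$. This has mean at most $\Gamma$, because $\theta\le\frac14$. Put $X:=\theta\,\mathbb E_tH(w^+)+\eta nA+4c_1\eta^2S$. With (4), we obtain

$$\mathbb E_t[U^++4c_1\eta^2S^+]\le(1-\tfrac1n)X+\Gamma+\tfrac{4c_1}n\eta^2Q.\tag{19}$$

Let $\gamma:=1-\frac1n+\frac1{c_1}\in(0,1)$. Since $\frac52\eta K\le\theta/c_1$ by (9), comparing coefficients gives

$$2\gamma\theta\eta A+(1+\gamma\theta)\mathcal E\le2\theta\eta A+\tfrac54\mathcal E\le X/c_1+4\eta^2Q.$$

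Add (17), (19) and $\gamma\theta$ times (18), and insert this bound. The terms $\Gamma$ and $\gamma\theta\,\mathbb E_tH(w^+)$ cancel, leaving

$$\mathbb E_t[V^++U^+]\le\|w-w^*\|^2+\gamma(U+4c_1\eta^2S)-2\eta M+4\big(1+\tfrac{c_1}n\big)\eta^2Q.$$

By (7) and (9), the last term is at most $32c_1\bar L\eta^2M\le\eta M$. Also $\eta M\ge\frac{\eta\mu}2\|w-w^*\|^2$. This proves (10).

It remains to bound the initial value. Let $r:=\|w^{(0)}-w^*\|$. Then $U^{(0)}=2\theta r^2\le r^2/2$. At $x=w^*$, (13) and the middle bound in (14) give $\beta\|q^{(0)}-q^*\|^2\le Kr^2$. By (15),

$$S^{(0)}=Q^{(0)}\le2\big(n\|q^{(0)}\|^2L_\ell^2+K^2\big)r^2.$$

Thus $V^{(0)}+U^{(0)}\le C_0r^2$, and iterating (10) proves (11). Since $\|q^{(0)}\|^2\le n\sigma_n^2$, we have $C_0\le\frac32+16c_1(n\bar L\eta)^2\le\frac32+\frac n{64}$. Finally, (12) follows from $(1-\tau)^t\le\exp(-\tau t)$. $\square$

### A.4 PROOF OF COROLLARY 1

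*Proof.* Condition (A2) entered only in (14) and (15). The latter needs only $\|\nabla\ell_i(w^*)\|\le G$ and $nG^2\le K\beta$, which still hold.

To replace (14), put $r_j:=\|x-\zeta_j\|$ and $s:=\|x-w^*\|$. Smoothness, Young's inequality and $\mu\le L_\ell$ give

$$|\ell_j(x)-l_j|\le(G+L_\ell s)r_j+\tfrac{L_\ell}2r_j^2\le Gr_j+\tfrac\mu8s^2+\tfrac{5L_\ell^2}{2\mu}r_j^2 .$$

Insert this in (13), and use $\sum_j|p_j-q_j|\le2$, $|p_j-q_j|\le\sigma_n$ and $\frac\mu2s^2\le\delta(x)$. The result is

$$B(x)\le\frac K{2n}\sum_jr_j^2+\frac12\delta(x).$$

The extra term vanishes at $x=w^*$. At $x=w^+$ it is absorbed by the half discarded in (16). The upper bound on $B$ is used at no other point. $\square$

### A.5 PROOF OF PROPOSITION 1

*Proof.* Throughout, $\sigma=(0,\dots,0,1)$ and $\Omega(q)=n\|q-1_n/n\|^2$. This is the $\chi^2$ penalty with $\nu=1$ and $\alpha_n=2$.

**(a) and (b).** Let $g$ be the indicator of $[0,2]^2$, let $0<\mu\le1$, and set

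$$\ell_i(w)=\tfrac12(w_1-1)^2+\tfrac\mu2(w_2-1)^2+(2n+1)\mathbf 1[i=1].$$

Then $w^*=(1,1)$, $L_\ell=1$ and $G=\sqrt2$, and the constant $L_f$ of [PSG] equals $2$. For $j\neq1$ we always have $l_1-l_j\ge2n$, so $q=(1,0,\dots,0)$. Consequently $v=y_1$ if $i_t\ne1$, and $v=n\nabla\ell_1(w)-(n-1)y_1$ otherwise.

Let $k:=\lceil2/\eta\rceil$, and let $u$ be the first coordinate of $y_1$, initially $-1$. If $|u|=1$, then $k$ or more consecutive iterations with $i_t\ne1$ bring $w_1-1$ to $-u$. The next draw of index $1$ then replaces $u$ by $-u$.

Hence, for $t\ge k$, we have $|w_1^{(t)}-1|=1$ unless index $1$ is drawn in the first $k$ iterations, in the last $k$ iterations, or at two times at most $k$ apart. A union bound gives

$$\mathbb E\|w^{(t)}-w^*\|^2\ge1-2k/n-tk/n^2 .$$

At $t=\lceil n^{9/8}\rceil$ this is $1-o(1)$, uniformly over $\eta\ge n^{-3/4}$. For $\mu=1$, [PSG, (25)] prescribes $\eta=(192n)^{-1/2}$, which proves (a).

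The second coordinate satisfies $\mathbb E_t|v_2|\le3\mu$, so $\mathbb E|w_2^{(t)}-1|\ge1-3\eta\mu t$. For $\mu=n^{-1/2}$ and $\eta<n^{-3/4}$, this is $1-o(1)$ at the same $t$. Jensen's inequality completes (b).

**(c).** Let $n=2$, $\ell_1(w)=w^2/2$ and $\ell_2(w)=(w-2)^2/2$, and let $g$ be the indicator of $[0,2]$. Then $w^*=1$, $q_1^*=\frac12$ and $q_1=\frac12+(l_1-l_2)/8$.

Suppose the contraction holds. The value $V^+$ does not depend on $j_t$, and every finite history with $j_t\equiv1$ has positive probability. So the contraction also holds for the process run with $j_t\equiv1$.

In that process, $\mathbb E|w-1|^2\to0$ and, by (4), $\mathbb EQ\le2\,\mathbb ES^+\to0$. But $l_2=2$ forever, while $l_1\to\frac12$ in probability, so $q_1\to\frac5{16}$ in probability. Thus $Q\ge2(q_1w-\frac12)^2$ cannot tend to zero in mean, a contradiction. $\square$
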